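# Approximate Minimization of Language Models over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of approximating a black-box language model by a weighted finite automaton (WFA) with $k$ states, with the error measured by the spectral norm of Hankel matrices. Over one letter, Lacroce, Panangaden and Rabusseau showed that the error can be brought arbitrarily close to the singular number $\sigma_k$. We treat alphabets of any size $d$. We prove that one explicit WFA has error at most $2\sqrt{(n+1)(dk+1)}\,\sigma_k+4\delta_n$ for every $n$, where $\delta_n$ is at most the probability of a string longer than $n$. For $d\ge2$ and $k\ge 3$, the coefficient of $\sigma_k$ has the best possible order. In particular, the Adamyan-Arov-Krein theorem fails over two letters, even up to a constant factor. In the $\ell^2$ norm we find the best coefficient exactly: it is $\sqrt{1+(d-1)k}$. We also give a deterministic polynomial extraction algorithm, and show that computing the optimal spectral error is NP-hard.

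## 1 Introduction

Replacing a neural language model by a small WFA makes it cheaper to run and easier to inspect. Approximate minimization asks how well this can be done with a prescribed number of states. Since both models are described by Hankel matrices, it is a problem of structured low-rank approximation.

Lacroce et al. (2021) solved it asymptotically for one-letter alphabets. Given a language model $f$ with Hankel matrix $H$, they construct a $k$-state WFA whose Hankel matrix $G_k^n$ satisfies

$$\sigma_k\le\|H-G_k^n\|\le\sigma_k+2\Big(1-\sum_{|w|\le n}f(w)\Big).\tag{1}$$

Their proof rests on Adamyan-Arov-Krein (AAK) theory, and they leave larger alphabets open. Lacroce et al. (2022) proposed a noncommutative framework for that case, without obtaining a construction. This paper determines what takes the place of (1) when there are several letters.

**Contributions.** Let $d$ be the size of the alphabet.

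- We prove a spectral-norm bound for every alphabet, with no assumption of finite rank or of a gap between singular numbers (Theorem 3.4):
$$\sigma_k\le\|H-G_k\|\le2\sqrt{(n+1)(dk+1)}\;\sigma_k+4\Big(1-\sum_{|w|\le n}f(w)\Big).$$
- We attain this bound, up to any tolerance, with a number of queries independent of $d$ and $k$ (Theorem 3.5).
- We show that a coefficient of order $\sqrt{ndk}$ is necessary, so that (1) is false for every $d\ge2$ (Theorem 4.5).
- We prove that some $k$-state WFA has squared $\ell^2$ error at most $\sigma_k^2+\dots+\sigma_{dk}^2$. The previous multi-letter bound was the whole tail $\sum_{j\ge k}\sigma_j^2$ (Balle et al., 2019). The resulting coefficient $\sqrt{1+(d-1)k}$ is exactly optimal (Theorems 4.1 and 4.3).
- Asymptotically optimal approximations are computable over every alphabet, which recovers (1) when $d=1$ (Proposition 3.1). We show that computing the optimal error is nevertheless NP-hard, even for $k=1$ (Theorem 4.6).

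## 2 Background

### 2.1 Notation

Let $\Sigma$ have $d\ge1$ letters. We write $\varepsilon$ for the empty string and $\tilde w$ for the reversal of $w$. The real Hilbert space $\ell^2=\ell^2(\Sigma^*)$ has canonical basis $(e_w)$. The shifts are the isometries $S_ue_w=e_{uw}$ and $T_ue_w=e_{wu}$. They satisfy

$$e_\varepsilon e_\varepsilon^*+\sum_{a\in\Sigma}S_aS_a^*=I.\tag{2}$$

We identify operators with their matrices, and write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A compact operator has a decomposition $H=\sum_j\sigma_j\eta_j\xi_j^*$, with orthonormal families $(\xi_j)$, $(\eta_j)$ and singular numbers $\sigma_0\ge\sigma_1\ge\cdots$. The classical results we use are stated in Appendix B.

### 2.2 Hankel Matrix and WFAs

The Hankel matrix of $f:\Sigma^*\to\mathbb R$ is $H_f(u,v)=f(uv)$. When it is bounded, its row $u$ is $S_u^*f$ and $H_fS_a=T_a^*H_f$. Moreover,

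$$\|f\|_2\le\|H_f\|\le\|f\|_1,\qquad\|H_f\|_F^2=\sum_w(|w|+1)f(w)^2.\tag{3}$$

Indeed, $f=H_fe_\varepsilon$, and the Hankel matrix of $e_w$ is a partial permutation matrix with $|w|+1$ ones.

A WFA $\langle\alpha,\{A_a\},\beta\rangle$ with $k$ states consists of $\alpha,\beta\in\mathbb R^k$ and $A_a\in\mathbb R^{k\times k}$. It computes $g(w)=\alpha^\top A_w\beta$, where $A_w=A_{w_1}\cdots A_{w_{|w|}}$. Let $\mathcal W_k$ be the set of functions computed with at most $k$ states.

**Theorem 2.1** (Carlyle and Paz, 1971; Fliess, 1974). *A function $g$ lies in $\mathcal W_k$ exactly when $\operatorname{rank}H_g\le k$.*

### 2.3 Language Models

A language model is a probability distribution $f$ on $\Sigma^*$. A query submits a prefix and returns the conditional distribution of the next symbol, including the end of the string.

Write $H=H_f$. Let $f^n$ agree with $f$ on strings of length at most $n$ and vanish elsewhere, and put $H^n=H_{f^n}$. By (3),

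$$\delta_n:=\|H-H^n\|\le1-\sum_{|w|\le n}f(w).\tag{4}$$

Hence $H$ is compact.

### 2.4 AAK Theory

**Theorem 2.2** (Adamyan et al., 1971). *If $d=1$ and $H_f$ is compact, then $\min_{g\in\mathcal W_k}\|H_f-H_g\|=\sigma_k$.*

We use this theorem only for comparison.

## 3 Approximate Minimization over Any Alphabet

### 3.1 Problem Formulation

For $k\ge1$, define the optimal errors

$$\rho_k=\inf_{g\in\mathcal W_k}\|H-H_g\|,\qquad\rho_k^{(2)}=\inf_{g\in\mathcal W_k}\|f-g\|_2.$$

We always have $\rho_k\ge\sigma_k$. Inequality (1) combines two facts: the optimum $\rho_k$ can be approached, and it equals $\sigma_k$. The first extends to every alphabet by a routine argument, given in Appendix B.

**Proposition 3.1.** *The matrix $H^n$ has a best Hankel approximation $G_k^n$ of rank at most $k$, and*
$$\rho_k\le\|H-G_k^n\|\le\rho_k+2\delta_n.$$
*If $f^n$ has rational values, a WFA for such a $G_k^n$ is computable.*

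For $d=1$ this gives (1), by Theorem 2.2. The real questions are how $\rho_k$ relates to the singular numbers when $d\ge 2$, and what can be achieved efficiently.

### 3.2 Assumptions

Theorems 3.4 and 4.1 assume only that $H$ is compact. If $\operatorname{rank}H<k$, they hold trivially with $g=f$, so we suppose $\sigma_{k-1}>0$. Ties between singular numbers may be broken arbitrarily.

Let $V=\operatorname{span}(\xi_0,\dots,\xi_{k-1})$, and define $\Xi:\ell^2\to\mathbb R^k$ by $\Xi y=(\langle\xi_j,y\rangle)_{j<k}$. Then $P=\Xi^*\Xi$ is the orthogonal projection onto $V$.

Let $Z$ be a finite-rank operator with $0\preceq Z\preceq I$, $\Xi Z=0$ and $\operatorname{tr}Z\le q$, where $q$ is an integer. Then

$$\operatorname{tr}(HZH^*)=\sum_{j\ge k}\sigma_j^2\langle\xi_j,Z\xi_j\rangle\le\sigma_k^2+\dots+\sigma_{k+q-1}^2,\tag{5}$$

because the weights $\langle\xi_j,Z\xi_j\rangle$ lie in $[0,1]$ and sum to at most $q$.

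### 3.3 The Spectral-Norm Bound

**Lemma 3.2.** *Let $C=[\beta\;\;(A_a)_{a\in\Sigma}]\in\mathbb R^{k\times(1+dk)}$ satisfy $\|C\|\le1$. Then $R_Ce_w=A_w\beta$ defines a contraction $R_C:\ell^2\to\mathbb R^k$.*

*Proof.* We have $\beta\beta^\top+\sum_aA_aA_a^\top\preceq I$. Induction on $m$ gives $\sum_{|w|\le m}A_w\beta\beta^\top A_w^\top\preceq I$. ∎

We analyze the automaton

$$\alpha=\Xi f,\qquad A_a=\Xi S_a\Xi^*,\qquad\beta=\Xi e_\varepsilon.\tag{6}$$

When $H$ has finite rank, this is the truncated singular value automaton of Balle et al. (2015, 2019), up to a change of basis.

Its matrix $C$ is $\Xi$ times the isometry $[e_\varepsilon\;\;(S_a\Xi^*)_a]$. Therefore $R=\Xi^*R_C$ is a contraction on $\ell^2$. The vectors $x_w=Re_w\in V$ satisfy

$$x_\varepsilon=Pe_\varepsilon,\qquad x_{aw}=PS_ax_w,$$

and the automaton computes $g=R^*f$. The components removed by the projection are

$$z_\varepsilon=(I-P)e_\varepsilon,\qquad z_{aw}=(I-P)S_ax_w.$$

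The key observation is that they all lie in the single space

$$W=(I-P)\Big(\mathbb Re_\varepsilon+\sum_aS_aV\Big),$$

which is orthogonal to $V$ and has dimension at most $dk+1$. Let $Q$ be the orthogonal projection onto $W$.

**Lemma 3.3.** *For every $y\in\ell^2$,*
$$\|y-R^*y\|_2^2\le\sum_{u\in\Sigma^*}\|QS_u^*y\|_2^2.$$

*Proof.* From $e_{aw}-x_{aw}=S_a(e_w-x_w)+z_{aw}$ we obtain $e_w-x_w=\sum_{uv=w}S_uz_v$. Setting $h_u=QS_u^*y\in W$, this gives

$$(y-R^*y)(w)=\sum_{uv=w}\langle h_u,z_v\rangle.\tag{7}$$

Define $s_u\in V$ by $s_\varepsilon=0$ and $s_{ua}=PS_a^*(s_u+h_u)$. Since $S_ax_v=x_{av}+z_{av}$ and $V\perp W$,

$$\langle s_{ua},x_v\rangle=\langle s_u,x_{av}\rangle+\langle h_u,z_{av}\rangle.$$

Iterating, $\langle s_w,x_\varepsilon\rangle$ is the sum of the terms of (7) with $v\ne\varepsilon$. As $e_\varepsilon=x_\varepsilon+z_\varepsilon$, it follows that $(y-R^*y)(w)=\langle s_w+h_w,e_\varepsilon\rangle$. Now (2) yields

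$$(y-R^*y)(w)^2+\sum_a\|s_{wa}\|_2^2\le\|s_w+h_w\|_2^2=\|s_w\|_2^2+\|h_w\|_2^2.$$

Sum over $|w|\le m$. Every term $\|s_w\|_2^2$ on the right is zero or also appears on the left. Cancel these terms and let $m\to\infty$. ∎

We can now prove the main theorem. Set

$$\tau_k=\big(\sigma_k^2+\dots+\sigma_{(d+1)k}^2\big)^{1/2}\le\sqrt{dk+1}\;\sigma_k.$$

**Theorem 3.4.** *Let $H=H_f$ be compact, let $g$ be computed by (6), and let $G_k=H_g$. Then $\|f-g\|_2\le\tau_k$, and for every $n\ge0$,*

$$\sigma_k\le\|H-G_k\|\le2\sqrt{n+1}\;\tau_k+4\delta_n.\tag{8}$$

*Proof.* We first bound $H(I-R)$. Its row $p$ is $(I-R^*)S_p^*f$. By Lemma 3.3 and (5), for each $i\ge0$,

$$\sum_{|p|=i}\|(I-R^*)S_p^*f\|_2^2\le\sum_{|p|=i}\sum_u\|QS_{pu}^*f\|_2^2\le\operatorname{tr}(HQH^*)\le\tau_k^2.$$

The case $i=0$ is the $\ell^2$ bound.

The rows of $H(I-R)$ with $|p|\le n$ thus form a matrix of Frobenius norm at most $\sqrt{n+1}\,\tau_k$. The other rows coincide with those of $(H-H^n)(I-R)$, which has norm at most $2\delta_n$. Hence

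$$\|H(I-R)\|\le\sqrt{n+1}\;\tau_k+2\delta_n.\tag{9}$$

Next we repeat the construction on the side of prefixes. Let $P'$ project onto $\operatorname{span}(\eta_0,\dots,\eta_{k-1})$, so that $P'H=HP$. Put

$$x'_\varepsilon=P'e_\varepsilon,\qquad x'_{wa}=P'T_ax'_w,\qquad R'e_w=x'_w.$$

Conjugation by the unitary $e_w\mapsto e_{\tilde w}$ turns $T_a$ into $S_a$. It also turns $H^*$ into the Hankel matrix of $w\mapsto f(\tilde w)$, which has the same $\tau_k$ and $\delta_n$ as $f$. The preceding argument therefore shows that $\|R'\|\le1$ and that $\|H^*(I-R')\|$ obeys the bound in (9).

Finally, we combine the two sides. Using $P'H=HP$ and $T_a^*H=HS_a$,

$$\langle x'_{ua},Hx_v\rangle=\langle T_ax'_u,Hx_v\rangle=\langle x'_u,HS_ax_v\rangle=\langle x'_u,Hx_{av}\rangle.$$

Moving all letters to the right gives $\langle x'_u,Hx_v\rangle=\langle e_\varepsilon,Hx_{uv}\rangle=g(uv)$. Thus $G_k=R'^*HR$, and

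$$H-G_k=H(I-R)+(I-R')^*HR.$$

Since $\|R\|\le1$, each summand is bounded by the right-hand side of (9). The lower bound in (8) is the Eckart-Young theorem. ∎

The automaton does not depend on $n$, so (8) may be minimized over $n$. If the model generates only strings of length at most $n$, the error is within a factor $2\sqrt{(n+1)(dk+1)}$ of $\rho_k$.

### 3.4 Algorithm

Filling $H^n$ takes exponentially many queries when $d\ge2$, so we truncate by probability instead of length. Let $\pi(u)=\sum_vf(uv)$ be the probability of the prefix $u$. Then

$$\mu=\sum_u\pi(u)=\sum_w(|w|+1)f(w)$$

is one plus the expected length of a string.

> **Algorithm 1.** *Input:* a language model $f$, a size $k$, a threshold $\theta\in(0,1)$.
>
> 1. Starting from $\varepsilon$, query every prefix $u$ with $\pi(u)\ge\theta$. Each answer determines $f(u)$ and all the values $\pi(ua)$.
> 2. Set $f_\theta(w)=f(w)$ if $f(w)\ge\theta$, and $f_\theta(w)=0$ otherwise.
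> 3. Compute the SVD of $H_{f_\theta}$, restricted to its nonzero rows and columns.
> 4. Return the automaton (6) for $f_\theta$, with $\min(k,\operatorname{rank}H_{f_\theta})$ states.

**Theorem 3.5.** *Suppose $\mu<\infty$, let $0<\epsilon<1$, and take $\theta=\epsilon^2/\mu$. Algorithm 1 makes at most $\mu^2/\epsilon^2$ queries, and computes one SVD of a matrix with at most $\mu^2/\epsilon^2$ nonzero entries. Its output $\hat g$ satisfies $\|f-\hat g\|_2\le\tau_k+2\epsilon$ and, for every $n$,*

$$\|H-H_{\hat g}\|\le2\sqrt{n+1}\,(\tau_k+\epsilon)+4\delta_n+\epsilon.$$

*Proof.* The set $\{u:\pi(u)\ge\theta\}$ is prefix-closed, contains the support of $f_\theta$, and has at most $\mu/\theta$ elements. The number of nonzero entries of $H_{f_\theta}$ is $\sum_{f(w)\ge\theta}(|w|+1)\le\mu/\theta$. By (3),

$$\|H-H_{f_\theta}\|_F^2=\sum_{f(w)<\theta}(|w|+1)f(w)^2\le\mu\theta=\epsilon^2.$$

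Mirsky's inequality gives $\tau_k(f_\theta)\le\tau_k+\epsilon$. Also $\delta_n(f_\theta)\le\delta_n$, since the spectral norm is monotone on entrywise nonnegative matrices. Apply Theorem 3.4 to $f_\theta$ and use the triangle inequality. ∎

## 4 Error and Optimality

### 4.1 The Sharp $\ell^2$ Bound

The $\ell^2$ bound of Theorem 3.4 involves $dk+1$ singular numbers. A different automaton needs $k$ fewer.

**Theorem 4.1.** *If $H_f$ is compact, there is $g\in\mathcal W_k$ with*

$$\|f-g\|_2^2\le\sigma_k^2+\dots+\sigma_{dk}^2\le\big(1+(d-1)k\big)\sigma_k^2.$$

*Proof.* Let $\mathcal K$ be the compact convex set of $k\times(1+dk)$ matrices of spectral norm at most one. For $C\in\mathcal K$, define $E_C:\ell^2\to\mathbb R^{1+dk}$ by

$$E_Cy=\big(y(\varepsilon),\,(R_CS_a^*y)_{a\in\Sigma}\big).$$

Then $R_C=CE_C$, and $\|E_C\|\le1$ by (2) and Lemma 3.2. Put $M(C)=\Xi E_C^*$. For fixed $y$, the map $C\mapsto R_Cy$ is a uniform limit of polynomials on $\mathcal K$, because $\|R_C\|\le1$. Hence $M$ is continuous.

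Let $\Pi$ be the nearest-point projection onto $\mathcal K$ in the Frobenius norm. By Brouwer's theorem, some $C\in\mathcal K$ satisfies $C=\Pi(C+M(C))$. This means that $C$ maximizes $C'\mapsto\langle M(C),C'\rangle_F$ on $\mathcal K$.

Take a compact SVD $M(C)=\sum_im_ip_iq_i^\top$, with $m_i>0$. Comparison with $C'=\sum_ip_iq_i^\top$ forces $p_i^\top Cq_i=1$ for every $i$. Since $\|C\|\le1$, we get $Cq_i=p_i$ and $C^\top p_i=q_i$. Therefore

$$M(C)(I-C^\top C)=0.$$

Now set

$$Z=E_C^*(I-C^\top C)E_C=E_C^*E_C-R_C^*R_C.$$

We have $0\preceq Z\preceq I$, $\Xi Z=0$, and

$$\operatorname{tr}Z=1+(d-1)\operatorname{tr}(R_C^*R_C)\le1+(d-1)k.$$

Let $Y=I-R_C^*R_C$, so that $0\preceq Y\preceq I$. By (2), $Y=Z+\sum_aS_aYS_a^*$. Iterating $m$ times,

$$\langle f,Yf\rangle\le\sum_{|u|<m}\langle S_u^*f,ZS_u^*f\rangle+\sum_{|w|\ge m}f(w)^2.$$

Letting $m\to\infty$ gives $\langle f,Yf\rangle\le\operatorname{tr}(HZH^*)$.

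The WFA with weights $C$ and initial vector $R_Cf$ computes $g=R_C^*R_Cf$. It satisfies $\|f-g\|_2^2=\|Yf\|_2^2\le\langle f,Yf\rangle$, and (5) completes the proof. ∎

For $d=1$, this is the bound $\|f-g\|_2\le\sigma_k$ given by AAK theory.

### 4.2 Lower Bounds

In this subsection $d\ge2$, and $a,b$ are distinct letters. All quantities are homogeneous in $f$, so we construct nonnegative summable functions and omit their normalization.

Let $K$ be a prefix-closed set of $t\ge0$ strings, and let $\mathcal C=(\{\varepsilon\}\cup K\Sigma)\setminus K$. Then $\mathcal C$ has $N=1+(d-1)t$ elements. A string outside $K$ has exactly one prefix in $\mathcal C$, and a string in $K$ has none. For $m\ge1$, let $h$ be the indicator function of the $D=Nd^m$ palindromes

$$u\,x\,\tilde x\,\tilde u\qquad(u\in\mathcal C,\ x\in\Sigma^m).$$

**Lemma 4.2.**

1. *Deleting from $H_h$ the rows in $K$ and the columns in $\tilde K$ leaves a matrix of norm at most $d^{m/2}$.*
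2. *If $h'$ agrees with $h$ outside $K$, then $\|h'-g\|_2^2\ge D-k$ for all $g\in\mathcal W_k$.*

*Proof.* (1) The remaining rows and columns are uniquely of the form $uy$ and $z\tilde v$, with $u,v\in\mathcal C$. The corresponding entry is zero if $u\ne v$. If $u=v$ it is $\chi(yz)$, where $\chi$ indicates the palindromes of length $2m$. So the matrix is a direct sum of copies of $H_\chi$. In turn, $H_\chi$ is a direct sum of blocks indexed by $\Sigma^i\times\Sigma^{2m-i}$, each of Frobenius norm $d^{m/2}$.

(2) Take the rows in $\mathcal C\Sigma^m$ and the columns indexed by their reversals. This block of $H_{h'}$ is the $D\times D$ identity, and its entries correspond to distinct strings outside $K$. The same block of $H_g$ has rank at most $k$. Apply the Eckart-Young theorem. ∎

**Theorem 4.3.** *For all $d\ge2$ and $k\ge1$, the supremum of $\rho_k^{(2)}/\sigma_k$ over language models with $\sigma_k>0$ is exactly $\sqrt{1+(d-1)k}$.*

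*Proof.* The upper bound is Theorem 4.1. For the lower bound, take $K=\{\varepsilon,a,\dots,a^{k-1}\}$, $d^m>k$, and $f=h+c\,e_{a^{k-1}}$ with $c>0$. Listing the indices in $K$ first,

$$H_f=\begin{pmatrix}cJ+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},$$

where $J$ is a $k\times k$ permutation matrix and the $B_{ij}$ are the blocks of $H_h$. For large $c$, replacing $B_{22}$ by $B_{21}(cJ+B_{11})^{-1}B_{12}$ gives a matrix of rank $k$. By Lemma 4.2,

$$\sigma_k\le d^{m/2}+O(1/c),\qquad\rho_k^{(2)}\ge\sqrt{Nd^m-k},$$

with $N=1+(d-1)k$. Let $c\to\infty$, and then $m\to\infty$. ∎

For the spectral norm, we append a long geometric run to each palindrome. Given $L>1$, let $r=\sqrt{1-1/L}$, so that $\sum_{j\ge0}r^{2j}=L$. Define

$$f(wba^j)=h(w)\,r^j\qquad(w\in\Sigma^*,\ j\ge0),\tag{10}$$

and let $f$ vanish outside $\Sigma^*ba^*$. The factorization $wba^j$ is unique, so $f$ is well defined.

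**Lemma 4.4.** *The function (10) satisfies $\sigma_{2t+1}\le\sqrt{Ld^m}$, and $\rho_k\ge L\sqrt{D-k}$ for all $k\le D$.*

*Proof.* Column $a^j$ of $H_f$ is $r^jf$. Column $zba^j$ is $r^j$ times column $z$ of $H_h$. All other columns vanish. Setting to zero the columns in $a^*$, the columns in $\tilde Kba^*$ and the rows in $K$ is therefore a perturbation of rank at most $1+2t$. By Lemma 4.2, what remains has norm at most $\sqrt L\,d^{m/2}$.

Now let $g\in\mathcal W_k$ with $H_g$ bounded, and define

$$\bar g(w)=L^{-2}\sum_{i,j\ge0}r^{i+j}g(wba^{i+j}).$$

The series converges absolutely. Each column of $H_{\bar g}$ is a pointwise limit of elements of the finite-dimensional column space of $H_g$, so $\bar g\in\mathcal W_k$.

The vector $x=L^{-1/2}\sum_jr^je_{a^j}$ has norm one, and the vectors $y_w=S_{wb}x$ are orthonormal. Moreover,

$$\langle y_w,(H_f-H_g)x\rangle=L\big(h(w)-\bar g(w)\big).$$

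Bessel's inequality and Lemma 4.2 give $\|H_f-H_g\|\ge L\|h-\bar g\|_2\ge L\sqrt{D-k}$. ∎

**Theorem 4.5.** *Let $d\ge2$, $k\ge1$, $B\ge1$ and $n>\max\{8\log_2k+10,\ 8\ln(8B)\}$. Put $N=1+(d-1)\lfloor(k-1)/2\rfloor$. There is a language model with $\sigma_k>0$ and*

$$\rho_k\ge\frac18\sqrt{\frac{nN}{\ln(8B)}}\;\sigma_k+B\,\delta_n.$$

*Proof.* Let $K$ consist of the first $t=\lfloor(k-1)/2\rfloor$ strings in length-lexicographic order. Use (10) with

$$m=\lceil\log_d(2k)\rceil,\qquad L=\frac{n}{8\ln(8B)}.$$

Since $H_f$ contains $H_h$ as a submatrix, its rank is at least $D\ge2k$, so $\sigma_k>0$. Lemma 4.4 gives

$$\rho_k\ge L\sqrt{D/2}\ge\sqrt{LN/2}\;\sigma_k.\tag{11}$$

Strings in $\mathcal C$ have length at most $\log_2k$, and $m\le\log_2k+2$. Thus $|wb|\le4\log_2k+5<n/2$ whenever $h(w)\ne0$. If in addition $|wba^j|>n$, then $j>n/2$ and $|wba^j|+1\le2j$. Using (3), $(1-r)^{-1}\le2L$ and $r^2\le e^{-1/L}$, we find

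$$\delta_n^2\le2D\sum_{j>n/2}jr^{2j}\le\frac{2Dr^{n/2}}{(1-r)^2}\le8DL^2e^{-n/(4L)}=\frac{DL^2}{8B^2}.$$

Hence $B\delta_n\le\rho_k/2$. Adding half of (11) proves the claim. ∎

For $k\ge3$ we have $N\ge(dk+1)/8$. Taking $B=4$, the coefficient $2\sqrt{(n+1)(dk+1)}$ of $\sigma_k$ obtained from (8) is therefore optimal up to a universal constant, for all $n$ in the stated range. For $k\le2$, the order $\sqrt n$ is optimal over each fixed alphabet.

**Remark 1.** The same construction handles the tail probability in (4). The unnormalized tail mass is at most $2DLe^{-n/(4L)}$, and $D\le2d^2k^2$. So Theorem 4.5 holds with the tail probability in place of $\delta_n$, provided $\ln(8B)$ is replaced throughout by $\ln(8Bdk)$. In particular, (1) fails for all $d\ge2$ and $k\ge1$.

**Remark 2.** Extra states do not restore the AAK theorem. With $t=0$ and $d^m\ge2k$, Lemma 4.4 gives $\rho_k\ge\sqrt{L/2}\,\sigma_1$. Thus even $\rho_k/\sigma_1$ is unbounded for every fixed $k$.

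### 4.3 Hardness

Over one letter, $\rho_k$ is a singular number. Over general alphabets it is intractable.

**Theorem 4.6.** *Given an alphabet and a finitely supported language model, listed as a table of rational probabilities, it is NP-hard to compute $\rho_1$. This remains true for an additive error that is inverse polynomial in the input size.*

*Proof.* We reduce from deciding whether a graph on $v$ vertices has a clique of size $\omega$, where $2\le\omega\le v$. Set

$$\nu=1-\frac1\omega,\qquad\gamma=\frac{3\nu}{16},\qquad\zeta=\frac1{16v^2},\qquad M=512v^8.$$

The alphabet consists of the vertices and $(M/\zeta)^2$ fresh letters. Let $p$ be the indicator of the strings $iijj$, where $(i,j)$ ranges over ordered pairs of adjacent vertices. Let $q=\zeta\sum_ye_{yy}$, summed over the fresh letters, so that $\|q\|_2=M$. Put

$$f=\gamma e_\varepsilon+p+q,\qquad\Theta=\|f\|_2^2-4\gamma^2.$$

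Every square-summable $g\in\mathcal W_1$ is a multiple of some $\kappa_\lambda(w)=\prod_i\lambda_{w_i}$, where $\lambda\in\mathbb R^\Sigma$ and $s=\|\lambda\|_2^2<1$. We have $\|\kappa_\lambda\|_2^2=1/(1-s)$. Differentiation shows that

$$\sqrt{1-s}\,(\gamma+\nu s^2)\le2\gamma\qquad(0\le s\le1),\tag{12}$$

since the critical points are $1/20$ and $3/4$, and the maximum is attained at $3/4$.

*Suppose there is no clique of size $\omega$.* The Motzkin-Straus theorem gives

$$0\le\langle f,\kappa_\lambda\rangle\le\gamma+\nu's^2+\zeta,\qquad\nu'=\nu-v^{-2}.$$

Write $\gamma+\nu's^2$ as a convex combination of $\gamma$ and $\gamma+\nu s^2$. Then (12) yields

$$\sqrt{1-s}\,\langle f,\kappa_\lambda\rangle\le\gamma(1+\nu'/\nu)+\zeta=2(\gamma-\zeta).$$

By (3), and since $\gamma\ge3/32\ge\zeta$,

$$\rho_1^2\ge\|f\|_2^2-4(\gamma-\zeta)^2\ge\Theta+\tfrac38\zeta.$$

*Suppose there is such a clique.* By the Motzkin-Straus theorem and continuity, some $\lambda$ supported on the vertices has $s=3/4$ and $\langle p,\kappa_\lambda\rangle=\nu s^2$. Let $\phi=f-\gamma\kappa_\lambda$ and $\phi_0=\phi-q$. Then $\phi(\varepsilon)=0$ and $\phi_0\perp q$. Since $\langle f,\kappa_\lambda\rangle=4\gamma$, we have $\|\phi\|_2^2=\Theta\ge M^2$. Write

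$$H_\phi=e_\varepsilon\phi^*+\phi e_\varepsilon^*+F,$$

where $F$ is the block indexed by nonempty strings. Then $Fq=F^*q=0$. We also have $\|H_{\phi_0}\|\le5\gamma+v(v-1)$, so $\|\phi_0\|_2$ and $\|F\|\le\|H_{\phi_0}\|+\zeta$ are both at most $c=v^2$.

Let $x$ be a unit vector whose component orthogonal to $e_\varepsilon$ and $\phi$ has norm $b$. Since $F\phi=F\phi_0$, we have $\|Fx\|_2\le\min\{c,\ c^2/M+cb\}$. Therefore

$$\begin{aligned}
\|H_\phi x\|_2^2&=\Theta(1-b^2)+2x(\varepsilon)\langle\phi_0,Fx\rangle+\|Fx\|_2^2\\
&\le\Theta-M^2b^2+3c\,(c^2/M+cb)\\
&\le\Theta+\frac{3c^3}{M}+\frac{9c^4}{4M^2}\le\Theta+\frac{6c^3}{M}.
\end{aligned}$$

Hence $\rho_1^2\le\Theta+\tfrac3{16}\zeta$.

The size of the table and $\|f\|_1$ are polynomial in $v$. After normalization $\rho_1\le1$, and the two cases are separated by an inverse-polynomial gap. ∎

## 5 Related Work

Optimal spectral-norm minimization over one letter is due to Balle et al. (2021) and Lacroce et al. (2024) for WFAs, and to Lacroce et al. (2021) for black boxes. The truncation argument behind (4) and Proposition 3.1 comes from the last of these. Spectral extraction from multi-letter black boxes was studied experimentally by Ayache et al. (2018).

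Lacroce et al. (2022) approach larger alphabets through the equation $HS_a=T_a^*H$ and the noncommutative AAK theory of Popescu (2003). Theorem 4.5 shows that no such approach can reach the error $\sigma_k$ in general. This does not contradict Popescu's theorem, which assumes a row contraction: the row $[T_a^*]_{a\in\Sigma}$ has norm $\sqrt d$.

The closest multi-letter result is that of Balle et al. (2019). For finite-rank $H$, they prove that the automaton (6) satisfies $\|f-g\|_2^2\le\sum_{j\ge k}\sigma_j^2$. Kulesza et al. (2015) give a related bound for a weighted loss. The construction is a form of balanced truncation (Moore, 1981). What Theorem 3.4 adds is that only $dk+1$ terms of the tail are needed, that the rank may be infinite, and that the spectral norm is controlled.

Several of our tools have precedents. The telescoping in Lemma 3.3 is a dissipation inequality of the kind common in systems theory. Fixed-point proofs of AAK-type theorems appear in Treil and Volberg (1994). The count $1+(d-1)k$ is the one in Schreier's index formula. Palindromes are a standard source of large Hankel rank (Nisan, 1991). Hillar and Lim (2013) use the Motzkin-Straus theorem to prove hardness of tensor problems, including rank-one approximation.

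## 6 Conclusion

Hankel singular numbers control approximate minimization over every alphabet, but with a loss that is absent over one letter. The loss is exactly $\sqrt{1+(d-1)k}$ in the $\ell^2$ norm. In the spectral norm it has order $\sqrt{ndk}$, and the dependence on length cannot be removed. For $d\ge2$, Algorithm 1 attains both orders from queries alone. For $d=1$, the AAK construction remains sharper than Theorem 3.4.

Three questions remain open. Our proof of Theorem 4.1 gives no efficient way to find the fixed point. Theorem 4.6 uses a growing alphabet, so it does not settle the complexity for two letters and growing $k$. Finally, as in the one-letter case, the extracted automaton need not compute a probability distribution, and we do not know the cost of requiring this.

## References

- V. M. Adamyan, D. Z. Arov, M. G. Krein (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur-Takagi problem. *Math. USSR-Sbornik* 15.
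- S. Ayache, R. Eyraud, N. Goudian (2018). Explaining black boxes on sequential data using weighted automata. *ICGI*.
- B. Balle, C. Lacroce, P. Panangaden, D. Precup, G. Rabusseau (2021). Optimal spectral-norm approximate minimization of weighted finite automata. *ICALP*.
- B. Balle, P. Panangaden, D. Precup (2015). A canonical form for weighted automata and applications to approximate minimization. *LICS*.
- B. Balle, P. Panangaden, D. Precup (2019). Singular value automata and approximate minimization. *Math. Struct. Comput. Sci.* 29.
- J. W. Carlyle, A. Paz (1971). Realizations by stochastic finite automata. *J. Comput. Syst. Sci.* 5.
- C. Eckart, G. Young (1936). The approximation of one matrix by another of lower rank. *Psychometrika* 1.
- M. Fliess (1974). Matrices de Hankel. *J. Math. Pures Appl.* 53.
- C. J. Hillar, L.-H. Lim (2013). Most tensor problems are NP-hard. *J. ACM* 60.
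- A. Kulesza, N. Jiang, S. Singh (2015). Low-rank spectral learning with weighted loss functions. *AISTATS*.
- C. Lacroce, B. Balle, P. Panangaden, G. Rabusseau (2024). Optimal approximate minimization of one-letter weighted finite automata. *Math. Struct. Comput. Sci.* 34.
- C. Lacroce, P. Panangaden, G. Rabusseau (2021). Extracting weighted automata for approximate minimization in language modelling. *ICGI*; arXiv:2106.02965.
- C. Lacroce, P. Panangaden, G. Rabusseau (2022). Towards an AAK theory approach to approximate minimization in the multi-letter case. arXiv:2206.00172.
- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11.
- B. C. Moore (1981). Principal component analysis in linear systems. *IEEE Trans. Automat. Control* 26.
- T. S. Motzkin, E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
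- N. Nisan (1991). Lower bounds for non-commutative computation. *STOC*.
- G. Popescu (2003). Multivariable Nehari problem and interpolation. *J. Funct. Anal.* 200.
- A. Tarski (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press.
- S. Treil, A. Volberg (1994). A fixed point approach to Nehari's problem and its applications. *Oper. Theory Adv. Appl.* 71.

## Appendix A. Example

Let $\Sigma=\{a,b\}$ and $0<r<1$. Consider the distribution

$$f(aaba^j)=f(bbba^j)=\tfrac12(1-r)r^j\qquad(j\ge0),$$

which is computed by a five-state probabilistic automaton. It is the normalization of (10) with $t=0$ and $m=1$. Lemma 4.4 gives

$$\sigma_1\le\sqrt{\frac{1-r}{2(1+r)}},\qquad\rho_1\ge\frac1{2(1+r)}>\frac14.$$

As $r\to1$, the Hankel matrix comes arbitrarily close to a matrix of rank one. Its distance to every Hankel matrix of rank one stays above $1/4$.

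## Appendix B. Proofs

### Classical Results

**Eckart-Young (1936) and Mirsky (1960).** If $X$ is compact and $\operatorname{rank}Y\le k$, then $\|X-Y\|\ge\sigma_k(X)$ and $\|X-Y\|_F^2\ge\sum_{j\ge k}\sigma_j(X)^2$. If $X$ and $Y$ have finite Frobenius norm, then $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_F^2$.

**Motzkin-Straus (1965).** For a graph with clique number $\omega$, the maximum over probability vectors $x$ of $\sum x_ix_j$, summed over ordered pairs of adjacent vertices, is $1-1/\omega$.

**Tarski (1951).** The first-order theory of the real ordered field is decidable. In particular, a nonempty set defined by a first-order formula with rational coefficients contains a computable algebraic point.

### Proof of Proposition 3.1

A minimizing sequence for $\|H^n-H_g\|$ over $\mathcal W_k$ is bounded in norm, so a subsequence converges entrywise. The Hankel property and the vanishing of minors pass to the limit, and the norm is lower semicontinuous. The limit is thus a minimizer $G_k^n$. For any $g\in\mathcal W_k$,

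$$\|H-G_k^n\|\le\delta_n+\|H^n-H_g\|\le2\delta_n+\|H-H_g\|,$$

which proves the inequality.

For computability, take a WFA $\langle\alpha,\{B_a\},\beta\rangle$ for $f^n-g$, formed from the prefix-tree automaton of $f^n$ and a $k$-state automaton with unknown weights. Given $\gamma\ge0$, consider the following conditions on symmetric matrices $X,Y\succeq0$:

$$X\succeq\beta\beta^\top+\sum_aB_aXB_a^\top,\qquad Y\succeq\alpha\alpha^\top+\sum_aB_a^\top YB_a,\qquad XYX\preceq\gamma^2X.$$

The first two imply that $X$ and $Y$ dominate the Gramians

$$X_0=\sum_wB_w\beta\beta^\top B_w^\top,\qquad Y_0=\sum_wB_w^\top\alpha\alpha^\top B_w.$$

Hence $\|H^n-H_g\|=\|Y_0^{1/2}X_0^{1/2}\|\le\|Y^{1/2}X^{1/2}\|\le\gamma$.

Conversely, suppose $\|H^n-H_g\|\le\gamma$, and use a minimal automaton for $g$, padded with zeros. The coordinates of its forward and backward vectors, as functions of the string, are finite combinations of columns and rows of the bounded matrix $H_g$. So the Gramians converge, and they satisfy the three conditions.

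The solutions with least $\gamma$ therefore form a nonempty first-order definable set, and Tarski's theorem provides one of them. ∎
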